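\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm I}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Low-Rank Quantum State Tomography at Large Error\\ with Bounded-Sample Joint Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tomography of a state on $\C^d$ of rank at most $r$ when each measurement acts on at most $t$ samples and the goal is only trace distance $1-\eta$. Throughout, $C_0\sqrt{r/d}\le\eta\le1/2$ for a universal constant $C_0$. For protocols with unitarily covariant measurements, we prove that the optimal sample complexity is
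\[
\Theta\left(\eta dr+\frac{dr^2}{\sqrt t+t/r}\right).
\]
At small error, Nayak and Zhou showed that the gain from joint measurements grows as $\sqrt t$ and stops at $t=r^2$. At large error it continues, linearly in $t$, until $t=r^2/\eta$. For arbitrary adaptive protocols, we prove that attaining the unrestricted rate $\Theta(\eta dr)$ requires $t=\Omega(r^2/(\eta\log d))$.

For pure states and $t\le1/\eta$, we give an adaptive protocol that improves on the covariant rate by an unbounded factor as $\eta t\to0$. For $t=1$ and $\eta=d^{-1/3}$, it beats every nonadaptive protocol by a factor $\exp(\Omega(\sqrt{\log d}))$. Our main tool is a correlation inequality for the likelihoods of an arbitrary joint measurement.
\end{abstract}

\section{Introduction}

The cost of learning a quantum state depends on how many samples can be measured together. For states on $\C^d$ of rank at most $r$, Nayak and Zhou~\cite{NZ} determined this dependence when the error $\eps$ is below a small constant. If each measurement acts on at most $t$ fresh samples, and only classical information is kept between measurements, the sample complexity is $\Theta(dr\eps^{-2}\max\{1,r/\sqrt t\})$. This has three consequences, each up to constants: joint measurements save at most a factor $\sqrt t$, measuring $r^2$ samples at a time is as good as measuring all of them, and adaptivity does not help.

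We ask how far the assumption of small error can be relaxed. Write $T(\rho,\sigma)=\frac12\norm{\rho-\sigma}_1$. A protocol has \emph{advantage} $\eta$ if, for every state $\rho$ of rank at most $r$, it outputs a state $\widehat\rho$ with $T(\rho,\widehat\rho)\le1-\eta$ with probability at least $2/3$. We always assume
\begin{equation}\label{eq:range}
C_0\sqrt{r/d}\le\eta\le1/2,
\end{equation}
where $C_0$ is a sufficiently large universal constant. Fidelity $2\eta$ implies trace distance at most $1-\eta$, so our lower bounds also apply to learning with small fidelity. All three consequences above turn out to fail when $\eta$ is small.

Call a protocol \emph{covariant} if in each round, after choosing its measurement, it draws a fresh Haar random unitary $U$, applies $U$ to each sample of that round before measuring, and records $U$. The choice of measurement may be adaptive. Any unitarily covariant POVM can be run in this way, including Hayashi's measurement~\cite{Hay} and the Gaussian measurement of~\cite{NZ}.

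\begin{theorem}[Covariant protocols]\label{thm:cov}
Under \eqref{eq:range}, for every $t\ge1$, the least number of samples with which a covariant protocol measuring at most $t$ samples at a time has advantage $\eta$ is
\[
\Theta\left(\eta dr+\frac{dr^2}{h}\right),\qquad h:=\sqrt t+\frac tr .
\]
The upper bound is attained by a nonadaptive protocol.
\end{theorem}

The rate therefore has three regimes:
\[
\begin{cases}
\Theta(dr^2/\sqrt t),&1\le t\le r^2,\\
\Theta(dr^3/t),&r^2\le t\le r^2/\eta,\\
\Theta(\eta dr),&t\ge r^2/\eta.
\end{cases}
\]
In the first two, asking for a smaller advantage saves nothing. The quantity $h$ also occurs in the occupation number bound of~\cite[Lemma~4.4]{NZ}. There the term $t/r$ has no effect on the final rate, because the quantum Fisher information gives a better estimate once $t>r^2$. At large error this term determines the middle regime.

Our second theorem holds in the full adaptive model of~\cite{NZ}.

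\begin{theorem}[Adaptive lower bound]\label{thm:ad}
Under \eqref{eq:range}, every adaptive protocol with advantage $\eta$ that measures at most $t$ samples at a time uses
\[
n=\Omega\left(\eta dr\cdot\max\left\{1,\ \frac r{\sqrt t},\ \left(\frac{r^2}{\eta(t+r^2)\log d}\right)^{1/3}\right\}\right)
\]
samples.
\end{theorem}

Hence $O(\eta dr)$ samples suffice when $t\ge r^2/\eta$, and suffice only if $t=\Omega(r^2/(\eta\log d))$. The last theorem shows that covariance cannot be dropped from Theorem~\ref{thm:cov}.

\begin{theorem}[Adaptivity helps for pure states]\label{thm:sep}
Let $r=1$ and assume \eqref{eq:range}.
\begin{enumerate}
\item[(a)] For $t\le1/\eta$, an adaptive protocol measuring at most $t$ samples at a time has advantage $\eta$ with $O\bigl(\frac dt\exp(-c\sqrt{\log(1/(\eta t))})\bigr)$ samples, where $c>0$ is universal.
\item[(b)] For $t=1$, every nonadaptive protocol with advantage $\eta$, covariant or not, uses $\Omega(d/\log^5d)$ samples.
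\end{enumerate}
\end{theorem}

We do not determine the adaptive sample complexity in all regimes. Section~\ref{sec:disc} describes the remaining gap.

\subsection*{Related work}

\paragraph{Joint measurements.}
Without a rank promise, the small-error tradeoff is due to Chen, Li, and Liu~\cite{CLL}, Pelecanos, Spilecki, and Wright~\cite{PSW}, and Keskin, Luo, Majid, and Radzihovsky~\cite{KLMR}. The lower bounds in \cite{CLL,KLMR,NZ} use priors supported near a known state, and \cite{KLMR} notes that larger errors would need a different prior. For unrestricted measurements, the upper bound $O(\eta dr)$ follows from pure state estimation~\cite{Hay} and the reduction in~\cite{PSTW}. Our contribution is the dependence on $t$.

\paragraph{Adaptivity.}
Chen, Huang, Li, Liu, and Sellke~\cite{CHLLS} showed that adaptivity helps single-sample tomography at small infidelity, but not at small trace distance. Separations are known for structured families of states~\cite{GQZGW}. Theorem~\ref{thm:sep} concerns trace distance and all pure states.

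\paragraph{Statistical methods.}
Theorem~\ref{thm:cov} is an analogue of the weak recovery thresholds for spiked matrices~\cite{BBP,PWBM} and phase retrieval~\cite{MM}. Second moment arguments, spectral estimators, and auxiliary Gaussian observations are standard in that area. The difficulty here is that the protocol chooses the observation model, among all POVMs on $t$ samples. Lemma~\ref{lem:cluster} uses the covariance splitting of Bauerschmidt and Bodineau~\cite{BB}. The balance between the number of stages and the loss per stage in Theorem~\ref{thm:sep}(a) resembles Kuperberg's sieve~\cite{Kup}.

\subsection*{Organization}
Section~\ref{sec:over} outlines the arguments and Section~\ref{sec:pre} states the tools we use. The lower bounds in Theorems~\ref{thm:cov} and~\ref{thm:ad} are in Section~\ref{sec:low}, the matching covariant protocol is in Section~\ref{sec:up}, and Theorem~\ref{thm:sep} is proven in Section~\ref{sec:sep}.

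\section{Proof overview}\label{sec:over}

\subsection{Lower bounds}
Write $\rho\propto GG^\dagger$ with $G\in\C^{d\times r}$. A measurement sees $G$ only up to right multiplication by a unitary. Informally, data from different rounds can be combined only once these unitaries have been aligned. Near a known state the alignment is free, so Fisher information does not detect its cost.

We capture this cost in Proposition~\ref{prop:corr}. For $t\ge r^2$, it shows that if $G$ and $G'$ have correlation $s$, the normalized product of their likelihoods typically has mean $\exp(O(s^2t^2/r^2))$. The exponent is quadratic in $s$. For covariant protocols, a version for Haar random subspaces multiplies across rounds. Two draws from the posterior are then nearly orthogonal unless $n=\Omega(dr^2/h)$.

For general protocols we introduce a noisy copy $Y$ of $G$, hidden from the protocol. Success forces the transcript to carry information about $Y$ that is linear in the signal-to-noise ratio. A single round applied to the prior carries only a quadratic amount. We control the effect of earlier rounds by the minimum output entropy theorem for bosonic Gaussian channels.

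\subsection{The protocols}
The covariant protocol repeats the Gaussian measurement of~\cite{NZ} and keeps the top $r$ singular directions of the concatenated outcomes. The adaptive protocol repeatedly restricts attention to the span of its latest outcomes. Each restriction loses most of the weight of the state, but increases its weight per dimension. It ends with ordinary tomography in a small subspace.

\section{Preliminaries}\label{sec:pre}

Logarithms are natural. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve universal constants. We use discrete notation for POVMs; general outcomes are handled by the operator densities in~\cite[Appendix~A]{NZ}. A transcript includes the private randomness of the protocol.

A protocol using $n\ge t$ samples can be \emph{regrouped} into $\lceil n/t\rceil$ rounds of exactly $2t$ samples. In each new round, run old rounds until at least $t$ samples are used or the protocol halts, and discard the rest.

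\subsection{Young diagrams}
We use standard facts about Schur--Weyl duality and symmetric functions~\cite{Mac,CST}. For a partition $\lambda$ of $t$, let $\ell(\lambda)$ be its number of rows, $P_\lambda$ its isotypic projector on a $t$-fold tensor power, and $s_\lambda$ its Schur polynomial. Put
\[
(d)_\lambda:=\prod_{(i,j)\in\lambda}(d+j-i),\qquad \omega(\lambda):=\lambda_1+\ell(\lambda),\qquad \eps_\lambda:=6\omega(\lambda)/r.
\]
The projectors $P_\lambda$ commute with $\rho^{\otimes t}$, so we may measure $\lambda$ at the start of any round without changing its outcome law.

Let $\rho$ have rank at most $r$ and $p=\norm\rho_\op$. By the RSK correspondence, $\lambda_1$ and $\ell(\lambda)$ are distributed as the longest weakly increasing and strictly decreasing subsequence lengths of a word drawn from the spectrum of $\rho$. Union bounds give
$\Pr[\lambda_1\ge k]\le\binom tk\binom{r+k-1}kp^k$ and $\Pr[\ell(\lambda)\ge k]\le\binom tk/k!$.
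Both are at most $2^{-k}$ for $k\ge C(tp+\sqrt{trp})$. Hence
\begin{equation}\label{eq:shape}
\E\,\omega(\lambda)^j\lesssim(tp+\sqrt{trp})^j\qquad(1\le j\le4).
\end{equation}

\subsection{Gaussian measures and coherent states}
A standard Gaussian vector or matrix has independent entries with density $\pi^{-1}e^{-|z|^2}$. For a holomorphic polynomial $f$, put $\norm f^2=\E|f(g)|^2$ with $g$ standard Gaussian. Homogeneous polynomials of different degrees are orthogonal, and multiplication by $g_i$ is adjoint to $\partial/\partial g_i$. Thus, for a unit vector $v$ and $a\in\C$,
\begin{equation}\label{eq:create}
\norm{(\ip vg+a)f}^2=\norm f^2+\norm{(\partial_v+\bar a)f}^2\ge\norm f^2 .
\end{equation}
Talagrand's inequality~\cite{Tal} states that any law $\mu$ can be coupled with the standard Gaussian law $\gamma$ with mean squared distance at most the relative entropy $D(\mu\|\gamma)$.

For $\xi\in\C^m$, the coherent state on $m$ modes is $|\xi\rangle=e^{-\norm\xi^2/2}\bigoplus_N\xi^{\otimes N}/\sqrt{N!}$. The Husimi density of a state $\sigma$ is $\pi^{-m}\langle\xi|\sigma|\xi\rangle$. If $\xi$ is drawn from the Husimi density of a state of finite energy, then for $x>0$ the von Neumann entropy satisfies
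\begin{equation}\label{eq:moe}
S\bigl(\E\,|\sqrt x\xi\rangle\langle\sqrt x\xi|\bigr)\ge m\,\phi(x),\qquad \phi(x):=\log(1+x)+x\log(1+1/x).
\end{equation}
This is the theorem of Giovannetti, Holevo, and Garc\'ia-Patr\'on~\cite{GHG} that the vacuum minimizes the output entropy of a multimode gauge-covariant Gaussian channel. It is applied to the channel that measures $\xi$ by heterodyne detection and prepares $|\sqrt x\xi\rangle$.

\subsection{From trace distance to overlap}
To the output of a protocol we associate the matrix $B:=\min\{r\widehat\rho,\Id\}$, where the minimum is taken eigenvalue by eigenvalue. It satisfies $0\preceq B\preceq\Id$ and $\Tr B\le r$.

\begin{lemma}\label{lem:overlap}
Let $\Pi$ be the support projector of $\rho$. If $\rho\succeq\Pi/(4r)$, then $1-T(\rho,\widehat\rho)\le4\Tr(B\rho)$.
\end{lemma}
\begin{proof}
Let $P$ project onto the eigenspaces of $\widehat\rho$ with eigenvalue above $1/r$, so that $B=P+r\widehat\rho P^\perp$. Consider the effect $E=P^\perp\Pi P^\perp$. Each unit vector $e$ in the support of $\rho$ has $\ip e{Ee}\ge\ip e{P^\perp e}^2\ge1-2\ip e{Pe}$. Hence $\Tr(E\rho)\ge1-2\Tr(P\rho)$. Also $\Tr(E\widehat\rho)=\Tr(\Pi\widehat\rho P^\perp)\le4r\Tr(\rho\widehat\rho P^\perp)$. Now use $T(\rho,\widehat\rho)\ge\Tr E(\rho-\widehat\rho)$.
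\end{proof}

\section{From a correlation inequality to the lower bounds}\label{sec:low}

\subsection{What Fisher information gives}

\begin{proposition}\label{prop:lin}
Under \eqref{eq:range}, an adaptive protocol with advantage $\eta$ uses $n\gtrsim\eta dr\max\{1,r/\sqrt t\}$ samples. In particular, $n\ge t$ whenever $t\le r^2/\eta$.
\end{proposition}
\begin{proof}
Let $\rho=\Pi/r$ with $\Pi$ a Haar random projector of rank $r$. Near any point of the Grassmannian, parameterize subspaces as graphs of matrices $X\in\C^{(d-r)\times r}$. The invariant metric is Euclidean up to $O(\norm X^2)$, and
\[
\Pi_X=\begin{pmatrix}\Id-X^\dagger X&X^\dagger\\X&XX^\dagger\end{pmatrix}+O(\norm X^3).
\]
So the Laplacian satisfies $\Delta\Pi=4r\Id-4d\Pi$. For a fixed transcript, the function $f(\Pi)=\Tr(B\Pi)-r\Tr(B)/d$ therefore has $\Delta f=-4df$ and $\norm{\nabla f}^2=4\norm{\Pi^\perp B\Pi}_\F^2\le4\Tr(B\Pi)$.

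By \cite[Corollary~4.7]{NZ}, the Fisher information of the transcript in these coordinates has trace at most $\mathcal I:=Cdn\min\{1,\sqrt t/r\}$. Let $L$ be the transcript likelihood and $a=\E\Tr(B\Pi)$. Integration by parts and Cauchy--Schwarz give
\[
4d(a-r^2/d)\le4d\,\E f=\E\ip{\nabla f}{\nabla\log L}\le2\sqrt{a\mathcal I}.
\]
Thus $a\le2r^2/d+\mathcal I/d^2$. Lemma~\ref{lem:overlap} gives $a\ge\eta r/6$, and the bound follows from \eqref{eq:range}. The last claim holds because $\eta dr\ge C_0^2r^2/\eta$.
\end{proof}

\subsection{The correlation inequality}
In this subsection, fix a partition $\lambda$ of $t$ with $\ell:=\ell(\lambda)\le r$, and an operator $M=P_\lambda MP_\lambda\succeq0$ on $(\C^d)^{\otimes t}$. For $G\in\C^{d\times r}$, put
\begin{equation}\label{eq:q}
q(G):=\Tr\bigl(M(GG^\dagger)^{\otimes t}\bigr).
\end{equation}

\begin{proposition}[Correlation inequality]\label{prop:corr}
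Let $G,H\in\C^{d\times r}$ be independent standard Gaussian matrices. Let $X=\operatorname{diag}(x_1,\dots,x_r)$ with $0\le x_a\le1$, and put $G'=GX^{1/2}+H(\Id-X)^{1/2}$. Then
\[
\E[q(G)q(G')]\le(\E q(G))^2\,\chi_\lambda(X),\qquad \chi_\lambda(X):=\frac{s_\lambda(\Id_r+\eps_\lambda X)}{s_\lambda(\Id_r)} .
\]
\end{proposition}
\begin{proof}
We have $q=\sum_f|f|^2$, where $f$ runs over the entries of $M^{1/2}G^{\otimes t}$. Each entry is homogeneous in every column of $G$. Fix two entries $f,f'$, let $m_a$ be the degree of $f'$ in column $a$, and put $\Phi(G,H)=f(G)f'(H)$.

Both $q$ and the Gaussian law are invariant under $G\mapsto GU$ for $U\in\mathrm U(r)$. So we may replace $G'$ by $G_U'=GUX^{1/2}+H(\Id-X)^{1/2}$ with $U$ Haar random. Define the commuting operators
\[
F_{ba}=\sum_{i=1}^dG_{ib}\frac{\partial}{\partial H_{ia}}\qquad(a,b\in[r]).
\]
Let $\mathcal R$ be the substitution $H\mapsto H(\Id-X)^{1/2}$. For $\mathbf a,\mathbf b\in[r]^k$, put $Y_{\mathbf{ba}}=\mathcal R\prod_{j=1}^k(\sqrt{x_{a_j}}F_{b_ja_j})\Phi$. Taylor's formula gives
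\begin{equation}\label{eq:taylor}
f(G)f'(G'_U)=\sum_{k=0}^t\frac1{k!}\sum_{\mathbf a,\mathbf b\in[r]^k}(U^{\otimes k})_{\mathbf{ba}}Y_{\mathbf{ba}}.
\end{equation}
Terms with different $k$ have different degrees in $H$, so they are orthogonal.

\emph{Averaging over $U$.} At each point $(G,H)$, the matrix $Y$ commutes with the tensor permutations of $(\C^r)^{\otimes k}$. The ratio of the dimensions of the irreducible representations of $\mathfrak S_k$ and $\mathrm U(r)$ indexed by $\mu$ is $k!/(r)_\mu$. Schur orthogonality therefore gives
\[
\E_U\Bigl|\sum_{\mathbf a,\mathbf b}(U^{\otimes k})_{\mathbf{ba}}Y_{\mathbf{ba}}\Bigr|^2=\sum_{\mu\vdash k,\ \ell(\mu)\le r}\frac{k!}{(r)_\mu}\norm{YP_\mu}_\F^2 .
\]
Antisymmetrizing $\ell+1$ of the indices in $\mathbf a$ produces minors of order $\ell+1$ of the matrix $(\partial/\partial H_{ia})$. Such a minor maps each column of $H^{\otimes t}$ to a sum of tensors, each antisymmetric in some $\ell+1$ factors. These tensors are annihilated by $P_\lambda$. Hence $YP_\mu=0$ unless $\ell(\mu)\le\ell$.

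A column of $\mu$ of height $j\le\ell$ contributes at least $r(r-1)\cdots(r-j+1)\ge r^je^{-j^2/r}$ to $(r)_\mu$, because $\int_0^u-\log(1-v)\,dv\le u^2$ for $u\le1$. So $(r)_\mu\ge(re^{-\ell/r})^k$ in all nonzero terms, and \eqref{eq:taylor} yields
\begin{equation}\label{eq:avg}
\E|f(G)f'(G_U')|^2\le\sum_k\frac1{k!}\Bigl(\frac{e^{\ell/r}}r\Bigr)^k\sum_{\mathbf a,\mathbf b\in[r]^k}\norm{Y_{\mathbf{ba}}}^2 .
\end{equation}

\emph{Bounding the operators $F_{ba}$.} Let $\Psi$ be obtained from $\Phi$ by applying some of these operators, and let $m$ be its degree in column $a$ of $H$. We claim that
\begin{equation}\label{eq:F}
\sum_b\norm{F_{ba}\Psi}^2\le(r+2\lambda_1)\,m\norm\Psi^2 .
\end{equation}
Identify $\Psi$ with a tensor in $(\C^d)^{\otimes2t}$ that is symmetric within the factors belonging to each column of $G$ and of $H$. Under the action of $\mathrm U(d)$, the tensor $\Phi$ has components only of types $\nu$ occurring in $\lambda\otimes\lambda$, and these have $\nu_1\le2\lambda_1$. The same holds for $\Psi$, since each $F_{ba}$ commutes with $\mathrm U(d)$. Now
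\[
\sum_bF_{ba}^\dagger F_{ba}=r\sum_iH_{ia}\frac{\partial}{\partial H_{ia}}+\sum_{i,j}\Bigl(H_{ja}\frac{\partial}{\partial H_{ia}}\Bigr)\Bigl(\sum_bG_{ib}\frac{\partial}{\partial G_{jb}}\Bigr).
\]
The first term acts as $rm$. The second is the sum of the transpositions $(u\ v)$, where $u$ is one of the $m$ factors of column $a$ of $H$, and $v$ is a factor of $G$. For fixed $u$, the sum over $v$ is conjugate to a Jucys--Murphy element. Its eigenvalues in type $\nu$ are contents of boxes of $\nu$, so they are at most $\nu_1$. This proves \eqref{eq:F}.

\emph{Summation.} Suppose that each value $a$ occurs $k_a\le m_a$ times in $\mathbf a$; other tuples contribute zero. Iterating \eqref{eq:F} gives
\[
\sum_{\mathbf b}\norm{Y_{\mathbf{ba}}}^2\le(r+2\lambda_1)^k\norm\Phi^2\prod_a\frac{m_a!}{(m_a-k_a)!}\,x_a^{k_a}(1-x_a)^{m_a-k_a}.
\]
There are $k!/\prod_ak_a!$ such tuples, and $(1+2\lambda_1/r)e^{\ell/r}\le1+\eps_\lambda$. By the binomial theorem, the right side of \eqref{eq:avg} is at most
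$\norm f^2\norm{f'}^2\prod_a(1+\eps_\lambda x_a)^{m_a}$.
Summing over $f,f'$ gives $\E q(G)\cdot\E q(H(\Id+\eps_\lambda X)^{1/2})$. Finally, the average of $(U(\Id+\eps_\lambda X)U^\dagger)^{\otimes t}$ acts on type $\lambda$ as the scalar $\chi_\lambda(X)$. So the second factor equals $\chi_\lambda(X)\E q(G)$.
\end{proof}

\begin{lemma}\label{lem:char}
Put $w(\lambda):=\eps_\lambda\min\{\lambda_1,\ t/r+C\eps_\lambda\lambda_1^2/r\}$. Then
\[
\log\chi_\lambda(X)\le\min\{\eps_\lambda t\norm X_\op,\ w(\lambda)\Tr X\}.
\]
If $\lambda$ is measured on $(\Pi/r)^{\otimes t}$ with $\Pi$ a projector of rank $r$, then $\E w(\lambda)\lesssim th/r^2$.
\end{lemma}
\begin{proof}
The polynomial $s_\lambda$ has nonnegative coefficients, total degree $t$, and degree at most $\lambda_1$ in each variable. This gives the bounds $\eps_\lambda t\norm X_\op$ and $\eps_\lambda\lambda_1\Tr X$.

Next, $\chi_\lambda(X)$ is the Haar average of the highest weight matrix coefficient of $U(\Id+\eps_\lambda X)U^\dagger$. That coefficient is the product over $k$ of the $k$-th leading principal minor to the power $\lambda_k-\lambda_{k+1}$. Since $\det(\Id+A)\le e^{\Tr A}$ for $A\succeq0$,
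\[
\chi_\lambda(X)\le\E_U\exp\bigl(\eps_\lambda\Tr(\operatorname{diag}(\lambda)UXU^\dagger)\bigr).
\]
The exponent has mean $\eps_\lambda t\Tr(X)/r$, and is $2\eps_\lambda\lambda_1\sqrt{\Tr X}$-Lipschitz in Frobenius norm. An $L$-Lipschitz function $g$ on $\mathrm U(r)$ satisfies $\E e^{g-\E g}\le e^{CL^2/r}$ by the log-Sobolev inequality of~\cite{Mec}. This gives the remaining bound.

By \eqref{eq:shape}, $\E\omega^j\lesssim h^j$ for $j\le4$. If $t\ge r^2$, then $\E w\lesssim h^2/r\le2th/r^2$. Otherwise $h\le2\sqrt t\le2r$, and $\E w\lesssim th/r^2+h^4/r^3\lesssim th/r^2$.
\end{proof}

\begin{lemma}[Haar version]\label{lem:haar}
If $r\le d/4$, then for all isometries $V,V':\C^r\to\C^d$ and Haar random $U\in\mathrm U(d)$,
\[
\E[q(UV)q(UV')]\le(\E q(UV))^2\exp\bigl(w(\lambda)\norm{V^\dagger V'}_\F^2+4t\ell/d\bigr).
\]
\end{lemma}
\begin{proof}
Let $W$ be a standard Gaussian $d\times d$ matrix. The operator $\E(WW^\dagger)^{\otimes k}$ acts on type $\nu$ as $(d)_\nu$. For $A\succeq0$, the twirl $\bar A=\E U^{\otimes k}AU^{\dagger\otimes k}$ commutes with $W^{\otimes k}$ and with each $P_\nu$. Since $WU$ has the law of $W$,
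\[
\E W^{\otimes k}AW^{\dagger\otimes k}=\sum_\nu(d)_\nu P_\nu\bar A,\qquad P_\nu\bar A\succeq0 .
\]
Taking $k=t$ and $k=2t$ gives
\[
\E q(WV)=(d)_\lambda\E q(UV),\qquad \E[q(WV)q(WV')]\ge\min_\nu(d)_\nu\ \E[q(UV)q(UV')],
\]
where $\nu$ ranges over the types in $\lambda\otimes\lambda$. Each such $\nu$ dominates the partition $\lambda\cup\lambda$, which repeats every row of $\lambda$. Moving a box to a higher row increases $(d)_\nu$. Hence
$(d)_\nu\ge(d)_{\lambda\cup\lambda}\ge(d-\ell)_\lambda^2\ge(d)_\lambda^2e^{-4t\ell/d}$.

Up to right multiplication by unitaries, $(WV,WV')$ has the law of $(G,G')$ in Proposition~\ref{prop:corr}, where the $x_a$ are the squared singular values of $V^\dagger V'$. That proposition and Lemma~\ref{lem:char} finish the proof.
\end{proof}

\subsection{Covariant protocols}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cov}]
Proposition~\ref{prop:lin} gives $n\gtrsim\eta dr$, which suffices if $t\ge r^2/\eta$. Otherwise $n\ge t$. Suppose that $n\le c\,dr^2/h$ for a small constant $c$, and regroup the protocol. It remains covariant, since an extra Haar rotation at the start of a new round can be absorbed into the rotations of the old rounds.

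Let $\rho=VV^\dagger/r$, with $V$ drawn from the Haar law $\pi$ on isometries. Measure a diagram $\lambda^{(b)}\vdash2t$ at the start of each round $b$. These diagrams are independent of each other and of $V$. Put
\[
w_1=\sum_bw(\lambda^{(b)}),\qquad w_2=\sum_b8t\,\ell(\lambda^{(b)})/d,
\]
where $w$ is defined with $2t$ in place of $t$. We have $\E w_1\lesssim nh/r^2$ and $\E w_2\lesssim nh/d$. So $w_1\le d/8$ and $w_2\le r^2$ with probability at least $0.9$. Condition on any sequence of diagrams with this property.

Given the past, the outcome $(U,z)$ of a round has density $q_z(UV)/\E_{U'}q_z(U'V)$ relative to a probability measure that does not depend on $V$. Here $q_z$ has the form \eqref{eq:q}. Let $Q$ be the resulting reference law of the transcript, $L_V$ the product of the densities, and $\bar L=\int L_V\,d\pi$. Write $\theta=\norm{V^\dagger V'}_\F^2$. Applying Lemma~\ref{lem:haar} from the last round to the first gives
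\[
\int L_VL_{V'}\,dQ\le e^{w_1\theta+w_2}.
\]

We also have $\int e^{d\theta/4}\,d\pi(V')\le2^{r^2}$. Indeed, write a standard Gaussian matrix as $G=V'|G|$, with independent factors. Then $\E|G|=a\Id$, where $a^2\ge d/2$ by H\"older's inequality and the identities $\E|G|^2=d\Id$, $\E|G|^4=d(d+r)\Id$. Jensen's inequality bounds the integral by $\E\exp(\norm{V^\dagger G}_\F^2/2)=2^{r^2}$.

It follows that $L_VL_{V'}e^{d\theta/8-2r^2}$ has integral at most one under $\pi\otimes\pi\otimes Q$. Now let $V$ be the true isometry and $V'$ an independent draw from the posterior. Together with the transcript, they have density $L_VL_{V'}/\bar L$ under the same measure. Jensen's inequality gives
\[
\E[\log\bar L+d\theta/8-2r^2]\le0 .
\]
Since $\E\log\bar L$ is a relative entropy, $\E\theta\le16r^2/d$. The posterior mean $\bar\rho$ has $\E\norm{\bar\rho}_\F^2=\E\theta/r^2$, and $\norm B_\F^2\le r$. Thus $\E\Tr(B\rho)=\E\Tr(B\bar\rho)\le4\sqrt{r/d}$.

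By Lemma~\ref{lem:overlap} and Markov's inequality, the unconditional success probability is at most $0.1+16/C_0<2/3$. This is a contradiction.
\end{proof}

\subsection{Arbitrary adaptive protocols}

\begin{proof}[Proof of Theorem~\ref{thm:ad}]
Proposition~\ref{prop:lin} gives the first two terms. For the third, replace $t$ by $t+r^2$, so that $t\ge r^2$, and put $\Lambda=r^2/(\eta t\log d)$. We may assume $\Lambda\ge1$, and then $n\ge t$. Suppose that $n\le c\,\eta dr\Lambda^{1/3}$ for a small constant $c$. Set
\[
\tau=\frac{16t}{dr},\qquad R=200\Bigl\lceil\frac nt\Bigr\rceil,\qquad\alpha=R\tau,\qquad L=\log\Bigl(1+\frac3\tau\Bigr),\qquad s=r\sqrt{\frac{\alpha L}t}.
\]
Then $\alpha\asymp n/(dr)\gtrsim\eta$ and $L\lesssim\log d$. Moreover, $\alpha\log d\lesssim c\,\eta\Lambda\log d\le c$. For small $c$ we therefore have $\tau\le\alpha\le1$, $L\ge1$, $\alpha L\le1/4$, and $s\le1/2$.

\paragraph{A coherent state model.}
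Let $G\in\C^{d\times r}$ be standard Gaussian and $\rho=GG^\dagger/\norm G_\F^2$. Consider a learner that receives the coherent state $|\sqrt\tau G\rangle$ on $dr$ modes in each of $R$ rounds. It measures the particle number $N$ and discards the factors $\C^r$. This leaves $\rho^{\otimes N}$, with $N$ Poisson of mean $\tau\norm G_\F^2$. It then measures $\lambda\vdash N$ and, if $N\ge2t$, runs the next round of the regrouped protocol. Given the past, an outcome $z$ has likelihood $e^{-\tau\norm G_\F^2}q_z(G)$, where $q_z$ has the form \eqref{eq:q} with $N$ in place of $t$.

With probability at least $0.99$, the eigenvalues of $G^\dagger G$ lie in $[d/2,2d]$. In that case each round has $N\ge2t$ with probability at least $1/2$, and the simulation finishes with probability at least $0.99$. If it does not finish, the learner outputs any state. Lemma~\ref{lem:overlap} gives $\E\Tr(BGG^\dagger)\ge\eta dr/16$.

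Let $Y=\sqrt s\,G+\sqrt{1-s}\,H$ with $H$ an independent standard Gaussian matrix. Let $I<\infty$ be the mutual information between $Y$ and the transcript. For a fixed $B$, we have $\E e^{\Tr(BYY^\dagger)/2}=\det(\Id-B/2)^{-r}\le e^{r^2}$. The Donsker--Varadhan inequality gives
\begin{equation}\label{eq:Ilow}
I\ge\tfrac12\E\Tr(BYY^\dagger)-r^2\ge s\eta dr/32-r^2 .
\end{equation}
We now bound from above the contribution of round $b$ to $I$. Let $z_{<b}$ denote the history before this round.

\paragraph{One round applied to the prior.}
Fix the measurement selected at $z_{<b}$. Let $Q$ be its outcome law when $G$ is standard Gaussian. Let $p'_y$ be its outcome law when $G$ is conditioned only on $Y=y$. For standard Gaussian $y$,
\[
\E_y\,p_y'(z)^2=\E\bigl[e^{-\tau\norm G_\F^2-\tau\norm{G'}_\F^2}q_z(G)q_z(G')\bigr],
\]
where $G,G'$ are standard Gaussian with entrywise correlation $s$. The exponential factor turns their law into $((1+\tau)^2-\tau^2s^2)^{-dr}$ times a Gaussian law with variance at most $1/(1+\tau)$ and correlation in $[0,s]$. Also $Q(z)=(1+\tau)^{-dr-N}\E q_z(G)$. Proposition~\ref{prop:corr} and Lemma~\ref{lem:char} give
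\begin{equation}\label{eq:fresh}
\E_y\,p_y'(z)^2\le Q(z)^2e^{u(z)},\qquad u(z):=s^2(2dr\tau^2+\eps_\lambda N).
\end{equation}
In the actual experiment, $N$ is independent of $\rho$, with $\E N^2\lesssim t^2$ and $\E\norm\rho_\op=\E\norm G_\op^2/(dr)\lesssim1/r$. By \eqref{eq:shape}, $\E[\omega(\lambda)\mid N,\rho]\lesssim N\norm\rho_\op+r$. Since $t\ge r^2$, we obtain $\E u(z_b)\lesssim s^2t^2/r^2$.

\paragraph{The effect of the history.}
Apply Talagrand's inequality conditionally on $z_{<b}$. It gives a standard Gaussian $Y'$, independent of $z_{<b}$, with $\E\norm{Y-Y'}_\F^2\le I$. We take $Y'$ independent of $G$ given $(Y,z_{<b})$.

Let $\sigma$ be the average of $|\sqrt\tau G\rangle\langle\sqrt\tau G|$ given $(Y,z_{<b})$. Let $\sigma'$ be the same average when $G$ is Gaussian with mean $\sqrt sY'$ and variance $1-s$. We claim that
\begin{equation}\label{eq:history}
\E D(\sigma\|\sigma')\le2\tau L(\alpha dr+sI).
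\end{equation}

Define $v$ by $1/v=1/(1-s)+(b-1)\tau$, so that $v\ge1/3$ and $0\le1-s-v\le\alpha$. Complete the square in the posterior given $(Y,z_{<b})$. This writes $G=G_0+\sqrt v\,\xi$, where $G_0$ is fixed and $\xi$ has density proportional to $e^{-\norm\xi^2}\sum_f|f(\xi)|^2$ for finitely many holomorphic polynomials $f$. Such a density is a Husimi density. Entropy is invariant under displacement, so \eqref{eq:moe} gives $S(\sigma)\ge dr\,\phi(\tau v)$.

By \eqref{eq:create}, every entry of $G$ has posterior variance at least $v$. The posterior mean $\bar G$ therefore satisfies
\[
\delta:=\E\norm{\bar G-\sqrt sY}_\F^2=(1-s)dr-\E\norm{G-\bar G}_\F^2\le\alpha dr .
\]
Consequently,
\[
\E\norm{G-\sqrt sY'}_\F^2=(1-s)dr-\delta+\E\norm{\bar G-\sqrt sY'}_\F^2\le(1-s)dr+\alpha dr+2sI .
\]
The state $\sigma'$ is a displaced thermal state with $x=\tau(1-s)$ thermal particles per mode. Hence
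\[
-\E\Tr(\sigma\log\sigma')=dr\log(1+x)+\tau\log(1+1/x)\,\E\norm{G-\sqrt sY'}_\F^2\le dr\,\phi(x)+\tau L(\alpha dr+2sI).
\]
Since $\phi'\le L$ on $[\tau v,x]$, we have $\phi(x)-\phi(\tau v)\le\tau\alpha L$. This proves \eqref{eq:history}.

\paragraph{Completion.}
Let $p$ and $p'=p'_{Y'}$ be the outcome laws of round $b$ on $\sigma$ and $\sigma'$. Applying the Donsker--Varadhan inequality to the function $\log(p'/Q)-u$ gives
\[
D(p\|Q)\le2D(p\|p')+\E_p u+\log\sum_z\frac{p'(z)^2e^{-u(z)}}{Q(z)} .
\]
The last term has nonpositive expectation, by \eqref{eq:fresh}, Jensen's inequality, and the independence of $Y'$ from $z_{<b}$. Data processing gives $D(p\|p')\le D(\sigma\|\sigma')$. The conditional mutual information of $Y$ and $z_b$ given $z_{<b}$ is at most $\E D(p\|Q)$. Summing over the rounds,
\[
I\le4\alpha L(\alpha dr+sI)+CRs^2t^2/r^2 .
\]
Here $4\alpha Ls\le1/2$ and $Rs^2t^2/r^2=\alpha^2Ldr/16$, so $I\lesssim\alpha^2Ldr$. Also $r^2\lesssim\alpha^2Ldr$, by $\alpha\gtrsim\eta$ and \eqref{eq:range}. Now \eqref{eq:Ilow} gives $s\eta\lesssim\alpha^2L$. Substituting $s$, we obtain $\alpha^3\gtrsim\eta^2r^2/(tL)\gtrsim\eta^3\Lambda$. For small $c$ this contradicts $\alpha\lesssim c\,\eta\Lambda^{1/3}$.
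\end{proof}

\section{Tomography by a spectral estimator}\label{sec:up}

We use the following properties of the Gaussian measurement on $t$ samples \cite[Proposition~5.1 and Section~5.2]{NZ}. Let $\Pi$ be a projector of rank $r$ with $\Pi\rho=\rho$. The outcome is a matrix $G\in\C^{d\times J}$, with $J\le r$ almost surely. Given $J$, the matrix $\Pi^\perp G$ is standard Gaussian on the range of $\Pi^\perp$. The matrix $Y=(GG^\dagger-J\Id)/t$ has mean $\rho$, and its second moment identity gives
\[
\E\norm{\Pi(Y-\rho)\Pi}_\F^2\le2r/t+r^2\E[J]/t^2 .
\]

\begin{proposition}\label{prop:up}
There is a universal $C_1$ with the following property. Let $t\ge C_1r^2$, and let $n\ge C_1dr^3/t$ be a multiple of $t$. From $n/t$ Gaussian measurements one can compute a state $\widehat\rho$ with $1-T(\rho,\widehat\rho)\ge n/(8dr+16n)$, with probability at least $2/3$.
\end{proposition}
\begin{proof}
Concatenate the outcomes into $Z\in\C^{d\times K}$, where $K\le nr/t$. Let $P$ project onto the top $k=\min\{r,K\}$ eigenvectors of $Z^\dagger Z$, and output $\widehat\rho=ZPZ^\dagger/\norm{ZP}_\F^2$.

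Put $A=\Pi Z$, $S=AA^\dagger/n$, and $E=Z^\dagger\Pi^\perp Z-(d-r)\Id_K$. If $\bar Y$ is the average of the matrices $Y$, then $S=\Pi\bar Y\Pi+K\Pi/n$. Therefore $\E\norm{S-\rho}_1\le\sqrt{3r^2/n}+r^2/t$. The standard bound on Gaussian covariance matrices gives
\[
\frac rn\,\E\norm E_\op\lesssim\frac rn\,\E[\sqrt{dK}+K]\le\sqrt{\frac{dr^3}{nt}}+\frac{r^2}t .
\]
For large $C_1$, with probability at least $2/3$ we have $\norm{S-\rho}_1\le1/4$ and $r\norm E_\op\le n/32$. Assume this event.

Choose a projector $P_0$ of rank $k$ with $AP_0=A$. Since $\Tr(Z^\dagger ZP)\ge\Tr(Z^\dagger ZP_0)$,
\[
\norm{A(\Id-P)}_\F^2=\Tr A^\dagger A(P_0-P)\le\Tr E(P-P_0)\le n/16 .
\]
The Powers--St\o rmer inequality $\norm{\sqrt S-\sqrt\rho}_\F^2\le\norm{S-\rho}_1$ gives $\Tr(\sqrt\rho\sqrt S)\ge3/4$. Hence
\[
\norm{\sqrt\rho ZP}_1\ge\norm{\sqrt\rho A}_1-\norm{\sqrt\rho}_\F\norm{A(\Id-P)}_\F\ge\sqrt n/2 .
\]
Also $\norm{ZP}_\F^2\le n\Tr S+dr+r\norm E_\op\le dr+2n$. So the fidelity $F=\norm{\sqrt\rho ZP}_1^2/\norm{ZP}_\F^2$ is at least $n/(4dr+8n)$. Finally, $T\le\sqrt{1-F}\le1-F/2$.
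\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cov}]
If $t<C_1r^2$ or $\eta>1/32$, use the protocol of \cite[Theorem~1.2]{NZ} with trace distance $1/2$. It is covariant and nonadaptive, and its cost $O(dr+dr^2/\sqrt t)$ is within the claimed bound in these cases.

Otherwise put $t'=\min\{t,\lceil C_1r^2/\eta\rceil\}$. Apply Proposition~\ref{prop:up} with $t'$ in place of $t$, taking $n$ to be the least multiple of $t'$ above $16\eta dr+C_1dr^3/t'$. The advantage is at least $\eta$. By \eqref{eq:range}, $t'\lesssim\eta dr$, and so $n\lesssim\eta dr+dr^2/h$.
\end{proof}

\section{The power of adaptivity}\label{sec:sep}

Throughout this section the unknown state is a unit vector $\psi\in\C^d$.

\subsection{A subspace sieve}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(a)]
The \emph{weight} of a subspace is the squared norm of the projection of $\psi$ onto it. Its \emph{density} is its weight divided by its dimension.

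On $j$ samples of a pure state $\varphi\in\C^m$, the Gaussian measurement returns a vector $g$ with density $|\ip g\varphi|^{2j}/j!$ relative to the standard Gaussian law. Take $k$ outcomes $g_1,\dots,g_k$, where $(j+1)k\le m/5$. The direction of $\sum_i\ip{g_i}\varphi g_i$ has squared overlap $\Gamma/(\Gamma+\Gamma')$ with $\varphi$, where $\Gamma$ and $\Gamma'$ are gamma variables with shapes $(j+1)k$ and $m-1$. By Chebyshev's inequality, $\Gamma\ge0.95(j+1)k$ and $\Gamma'\le1.05m$ except with probability $O(1/k)$. On this event, passing to the span of the outcomes multiplies the density by at least $\frac34(j+1)$.

Let $L\ge0$ be the largest integer for which $\delta=\frac1{20}(2/3)^L$ satisfies $\delta^{L+1}\ge4\eta t$. If there is none, then $\eta t>1/80$ and Theorem~\ref{thm:cov} suffices. Otherwise $L+1\gtrsim\sqrt{\log(1/(\eta t))}$. The protocol is as follows.
\begin{enumerate}
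\item Make $m_0=\lceil\delta d/t^2\rceil$ Gaussian measurements on $t$ samples each. Let $V_0$ be the span of the outcomes.
\item For $i=0,\dots,L-1$, test single samples for membership in $V_i$. Apply the single-sample Gaussian measurement of $V_i$ to those that pass. Stop at $m_{i+1}=\lceil\delta m_i\rceil$ outcomes, and let $V_{i+1}$ be their span.
\item Perform single-sample tomography in $V_L$ on $O(m_L)$ samples that pass the test for $V_L$. By the mean squared error bound in \cite[Section~5.3]{NZ}, this learns the projected state with fidelity $3/4$, with probability $0.99$.
\end{enumerate}
We have $m_L\ge\delta^{L+1}d/t^2\ge4\eta^2d\ge4C_0^2$. So rounding at most doubles each $m_i$, the condition $(j+1)k\le m/5$ always holds, and the failure probabilities in the first two steps sum to $O(1/C_0^2)$.

If no step fails, $V_i$ has density at least $\frac34(3/2)^it/d$. Then $V_L$ has weight at least $3\eta$, and the output has fidelity at least $2\eta$ with $\psi$. Until the first failure, the expected number of samples used is
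\[
O\Bigl(\frac{\delta d}t+\sum_{i<L}\frac{\delta d}t(2/3)^i+\frac dt(2/3)^L\Bigr)=O\Bigl(\frac dt(2/3)^L\Bigr).
\]
Halting at $100$ times this bound costs at most $0.01$ in success probability.
\end{proof}

\subsection{Nonadaptive single-sample measurements}

Let $\psi$ be Haar random, and refine each POVM so that its outcomes are unit vectors. After outcomes $v_1,\dots,v_n$, the posterior density is proportional to $\prod_i|\ip{v_i}\psi|^2$. We first show that its mean $\bar\rho$ is small when the outcomes form small, nearly orthogonal clusters.

\begin{lemma}\label{lem:cluster}
Write the Gram matrix of $v_1,\dots,v_n$ as $A=A_0+E$, where $A_0$ is its block diagonal part for a partition of $[n]$ into sets of size at most $K$. If $\norm E_\op\le\eps:=1/(100K)$, then $\norm{\bar\rho}_\op\lesssim K^2/d$.
\end{lemma}
\begin{proof}
For $S\subseteq[n]$ and $y\in\C^n$, put $Z_S(y)=\E\prod_{i\in S}|\ip{v_i}g+y_i|^2$, with $g$ standard Gaussian. In terms of the Wirtinger derivatives in $y$,
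\[
Z:=Z_{[n]}=\exp\Bigl(\sum_{i,j}A_{ij}\partial_i\bar\partial_j\Bigr)\prod_i|y_i|^2 .
\]
Split $A=(A_0-\eps\Id)+\Sigma$, where $0\preceq\Sigma=E+\eps\Id\preceq2\eps\Id$. With $\zeta$ standard Gaussian, we obtain
\[
Z(y)=\E F(y+\Sigma^{1/2}\zeta),\qquad F=\prod_SF_S,\qquad F_S=\prod_{i\in S}(1-\eps\partial_i\bar\partial_i)Z_S,
\]
where $S$ runs over the partition.

A Wirtinger derivative of $Z_S$, of any order, is zero or an inner product of two subproducts of $\prod_{i\in S}(\ip{v_i}g+y_i)$. By \eqref{eq:create}, its modulus is at most $Z_S$. Since $(1+\eps)^K\le1.02$, we have $F_S\ge0.98Z_S>0$, and every Wirtinger derivative of $F_S$ has modulus at most $1.02Z_S$. The second derivative of $\log F_S$ in a direction $a$ is therefore at most $5\norm{a_S}_1^2\le5K\norm{a_S}^2$. So $\log F(y)-\frac52K\norm y^2$ is concave.

It follows that $\log F(y+\Sigma^{1/2}\zeta)-5K\norm y^2-\norm\zeta^2$ is jointly concave in $(y,\zeta)$. By Pr\'ekopa's theorem on marginals, $Z(y)e^{-5K\norm y^2}$ is log-concave. It is also even, so $Z(y)\le Z(0)e^{5K\norm y^2}$.

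Let $f(g)=\prod_i\ip{v_i}g$. For a unit vector $u$, put $a_i=\ip{v_i}u$, so that $\norm a^2\le\norm A_\op\le K+1$. Orthogonality of degrees gives $Z(xa)\ge\norm f^2+x^2\norm{\partial_uf}^2$ for real $x$. Letting $x\to0$ yields $\norm{\partial_uf}^2\le5K(K+1)\norm f^2$. By homogeneity and \eqref{eq:create},
\[
\ip u{\bar\rho u}=\frac{\norm{\ip ugf}^2}{(d+n)\norm f^2}\le\frac{1+5K(K+1)}{d}.\qedhere
\]
\end{proof}

We also need the following form of Rudelson's inequality~\cite{Rud,Oli}. Independent random vectors $x_1,\dots,x_n$ in a Hilbert space satisfy
\begin{equation}\label{eq:rud}
\E\Bigl\lVert\sum_ix_ix_i^\dagger\Bigr\rVert_\op\le2\Bigl\lVert\sum_i\E x_ix_i^\dagger\Bigr\rVert_\op+C\log(2n)\,\E\max_i\norm{x_i}^2 .
\end{equation}
It follows from symmetrization and the matrix Khintchine inequality in the span of the vectors.

\begin{proof}[Proof of Theorem~\ref{thm:sep}(b)]
Put $L=6\log d$, $K=\lceil2\log d\rceil$, and $\kappa=c/\log^2d$. Suppose that $nL/d\le\kappa^2/e^2$. We show that the protocol fails.

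Fix the private randomness. Given $\psi$, the outcomes are independent, and $v_i$ has density $d|\ip v\psi|^2$ relative to a probability measure with second moment matrix $\Id/d$. Averaged over $\psi$, the probability that some outcome has $d|\ip{v_i}\psi|^2>L$ is at most $nde^{-L/2}\le1/d$. Replace any such outcome by zero, and condition on $\psi$. The vectors remain independent, and $\E v_iv_i^\dagger\preceq(L/d)\Id$.

\emph{The clusters.} Join $i$ and $j$ when $|\ip{v_i}{v_j}|\ge\kappa$. Given $v_i$, this has probability at most $p=L/(d\kappa^2)$, and $np\le e^{-2}$. The expected number of trees on $K$ vertices is at most $\binom nKK^{K-2}p^{K-1}\le ne^{2-K}\le e^2/d$. Except with this probability, the connected components have size at most $K$. Use them as the partition in Lemma~\ref{lem:cluster}.

\emph{The remainder.} Let $k(v,v')=\ip v{v'}\mathbf 1\{|\ip v{v'}|<\kappa\}$. Let $E'$ have entries $k(v_i,v_j)$ off the diagonal and zeros on it. Then $E$ is $E'$ minus its block diagonal part, so $\norm E_\op\le2\norm{E'}_\op$.

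Let $\mu$ be the sum of the laws of the $v_i$, so that $\int vv^\dagger\,d\mu\preceq\kappa^2\Id$. On $L^2(\mu)$, the kernel $\ip v{v'}$ has operator norm at most $\kappa^2$. Its part of modulus at least $\kappa$ has norm at most $\kappa$, by Schur's test. So $k$ has norm at most $2\kappa$. Moreover, each function $k(v_i,\cdot)$ has norm at most $\kappa$. By \eqref{eq:rud}, the Gram matrix of these functions has expected norm $O(\kappa^2\log d)$.

Fix $S\subseteq[n]$, and consider the block of $E'$ with rows in $S$ and columns outside $S$. Given $(v_i)_{i\in S}$, its columns $x_j$ are independent, and $\sum_j\E x_jx_j^\dagger$ is dominated by a principal submatrix of that Gram matrix. Given $v_j$, the quantity $\norm{x_j}^2/\kappa^2$ is a sum of independent variables in $[0,1]$ with total mean at most one. Its exponential thus has bounded mean, and $\E\max_j\norm{x_j}^2\lesssim\kappa^2\log d$. A second application of \eqref{eq:rud} bounds the expected norm of the block by $O(\kappa\log d)$.

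The matrix $E'$ is four times the average of these blocks, padded with zeros, over a uniformly random $S$. Hence $\E\norm{E'}_\op\lesssim\kappa\log d$. For small $c$, the original outcomes satisfy the hypothesis of Lemma~\ref{lem:cluster} with probability at least $0.9$. This event is determined by the transcript. Success requires $\ip\psi{\widehat\rho\psi}\ge\eta$, so by Markov's inequality it has probability at most $0.1+O(K^2/(\eta d))$. Under \eqref{eq:range} this is less than $2/3$.
\end{proof}

\section{Discussion}\label{sec:disc}

At small error, $r^2$ is the number of samples that must be measured jointly to match unrestricted measurements. At trace distance $1-\eta$, in the range \eqref{eq:range}, that number becomes $r^2/\eta$. We have proven this up to constants for covariant protocols, and up to a factor $\log d$ for all adaptive protocols.

The adaptive sample complexity for $t\ll r^2/\eta$ is not settled here. For $r^2\le t\le r^2/\eta$, put $x=\eta t/r^2$. Our bounds place it between $(dr^3/t)\,x^{2/3}/(\log d)^{1/3}$ and $dr^3/t$, up to constants, and the sieve shows that the upper end is not tight for pure states. We expect the answer to be $(dr^3/t)\,x^{o(1)}$ as $x\to0$. We also leave open whether Theorem~\ref{thm:cov} holds for every nonadaptive protocol, and what happens for advantages below $\sqrt{r/d}$.

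\end{document}
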